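# Opportunistic Routing with Congestion Diversity Can Have Exponential Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed opportunistic routing policy with congestion diversity (D-ORCD) in networks with $n$ nodes, one destination, directed links and no interference. D-ORCD keeps the expected delay bounded, and it was designed to improve on the delay of shortest path and backpressure routing. We ask how large this bounded delay can be, and show that it can be exponential in $n$ even with converged routing tables. For i.i.d. arrivals at any fixed load, we give an acyclic network, with some exponentially weak links, whose mean backlog is $\Omega(2^n)$ under D-ORCD, $O(1)$ under shortest path routing and $O(n^4)$ under backpressure.

Removing weak links is not a remedy. The backlog can be $2^{\Omega(n)}$ when all success probabilities are $\Omega(n^{-2})$ and their estimates carry independent, regularly redrawn errors of any fixed relative size. With perfect links and time-varying traffic of load at most $1-\Theta(n^{-3})$ in every slot, we prove that the worst-case backlog is $2^{\Theta(n)}$. Finally, capping the congestion measure gives a polynomial bound in all three settings.

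## I. Introduction

In opportunistic routing, the next relay of a packet is chosen among the nodes that actually received it. Shortest path policies rank these nodes by their distance to the destination [1], [2], and can overload the best routes. Backpressure policies, such as DIVBAR and its distance-biased variant E-DIVBAR, rank them by backlog [3], [4]. They are throughput optimal but can send packets on long detours.

Opportunistic routing with congestion diversity [5] ranks the nodes by an estimate of the time needed to drain a packet to the destination. Naghshvar, Zhuang and Javidi [6] proved this policy throughput optimal. Bhorkar, Naghshvar and Javidi [7] developed the distributed version, D-ORCD, extended the guarantee to it, and found in simulations that its delay compares favorably with both earlier families.

The guarantee and the simulations are far apart. The Lyapunov function in [6], [7] has weights that decay like powers of $1+1/p$, where $p$ is the smallest link probability. The resulting backlog bound is exponential in the number of nodes. Since D-ORCD combines a shortest path computation with complete backlog information, one might expect this to be a weakness of the proof. *Is the delay of D-ORCD polynomial in the size of the network?*

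We show that it is not. Each of the following features is enough to make the delay exponential:

1. links with exponentially small success probabilities, under i.i.d. traffic of any fixed load (Theorem 1);
2. fluctuating link estimates of any fixed relative error, under the same kind of traffic (Theorem 2);
3. time-varying traffic close to capacity, even with perfect links and no overloaded cut in any slot (Theorem 3).

Backpressure has polynomial backlog in all three examples. For perfect links, Theorem 4 gives an upper bound that matches Theorem 3 up to the constant in the exponent. To our knowledge, these are the first superpolynomial lower bounds for this policy.

Several lines of work are related. The closest fluid model is the instantaneous dynamic equilibrium [8], in which flow always takes a currently shortest route. For a finite volume of flow and one sink, Graf and Harks [9] bound its price of anarchy from above and below. Their upper bound is linear in the volume and in the total edge length. For constant inflow below the minimum cut, Senge [10] reports that the queues stay bounded. Neither result gives an exponential lower bound under sustained traffic.

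Exponential queues are known for some stable scheduling rules with prescribed routes and many destinations [11]. In our examples the scheduling order plays no role, and the backlog is caused by route selection alone. Finally, local balancing is known to be stable under single-destination adversarial traffic [12], [13]. Our upper bounds are of a known type: the proof adapts the subset thresholds of Anshelevich, Kempe and Kleinberg [13] and uses path connectivity as in [6]. We include it to compare the policies in one model with explicit constants.

Section II describes the model and the policies. Section III presents the three examples, and Section IV gives the upper bounds and the capped policy. Section V discusses what remains open. All proofs are in the Appendix.

## II. Opportunistic Routing with Congestion Diversity

### A. Network Model

The network has nodes $\Omega=\{1,\dots,n\}$ and a destination $0$. A *link* is an ordered pair $(i,j)$ with $p_{ij}>0$, and it is *perfect* if $p_{ij}=1$. Every node has a directed path to $0$. In slot $t$, the reception set $S_i(t)$ contains each $j$ with probability $p_{ij}$, independently across links and of the past.

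In each slot, every nonempty node $i$ transmits one packet. The packet is delivered if $0\in S_i(t)$. Otherwise it goes to a node of least *value* in $S_i(t)\cup\{i\}$, with ties broken arbitrarily. The values are set by the routing policy. After the transmissions, $A_i(t)\in\{0,1\}$ new packets arrive at $i$.

Let $Q_i(t)$ be the backlog at the start of slot $t$, with $Q(t)=0$ for $t\le0$. For a vector $x$ and a set $C$, write $x_C=\sum_{i\in C}x_i$. The capacity of $C\subseteq\Omega$ is
$$c(C)=\sum_{i\in C}\Pr(S_i(t)\not\subseteq C).$$

**Definition 1.** The traffic has *load at most $\rho$* if $\mathbb E[A_C(t)\mid\mathcal F_t]\le\rho\,c(C)$ for all $C\subseteq\Omega$ and all $t$. Here $\mathcal F_t$ is the history up to the start of slot $t$, including the values used in that slot.

**Definition 2.** The *mean backlog* is
$$\bar Q=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Q_\Omega(t).$$

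By Little's law, the mean delay is the mean backlog divided by the total arrival rate, which is at most $n$. An exponential backlog therefore means an exponential delay.

### B. Congestion Measure

Backlog information may be averaged and out of date. We fix an integer $\tau\ge1$ and let the vector $q(t)$ used in slot $t$ be any convex combination of $Q(t-\tau+1),\dots,Q(t)$. The case $\tau=1$ is instantaneous information. The periodic updates of [7] correspond to taking $\tau$ to be a few computation cycles.

D-ORCD also uses estimates $\hat p_{ij}\in(0,1]$ for the links. Let $\hat S_i$ be a reception set drawn according to these estimates. The values under D-ORCD are the congestion measures, given by $V_0=0$ and
$$1+q_i=\mathbb E\Big[\big(V_i-\min_{j\in\hat S_i}V_j\big)^+\Big],\qquad i\in\Omega, \tag{1}$$
where $\min\emptyset=\infty$. This is the single-destination fixed point of [7], multiplied by the probability that a node of higher priority hears $i$. Its solution is the optimal cost in the stochastic routing problem of [1], with cost $1+q_i$ per transmission by $i$. We assume throughout that the tables have converged to it. Estimates are exact unless stated otherwise.

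### C. Candidate Policies

We compare D-ORCD with two other rules.

- **ExOR** [2]. The value of $i$ is $\mathrm{ETX}_i$, its distance to $0$ when link $(k,l)$ has length $1/p_{kl}$.
- **Backpressure with bias at most $b$.** The value of $i$ is any number in $[q_i,q_i+b]$, possibly varying with time. DIVBAR has $b=0$. E-DIVBAR uses $q_i+\mathrm{ETX}_i$, so it has $b=\max_i\mathrm{ETX}_i$ [4].

## III. Performance of D-ORCD: Canonical Examples

### A. A Line with Weak Links

A *line network* has perfect links $k\to k+1$ for $k<n$, and direct links $k\to0$ of probability $r_k$ for $k\le n$. Packets arrive only at node $1$, as a Bernoulli process of rate $\lambda<r_1$. The load is at most $\lambda/r_1$.

**Theorem 1.** *Let $0<\rho<1$, $\tau\ge1$ and $2^n>8/\rho$. There is a line network with load at most $\rho$, and all link probabilities at least $2^{-n}/(192\tau n)$, in which D-ORCD has*
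$$\bar Q\ge\frac{\rho^2\,2^n}{192},$$
*while ExOR has $\bar Q\le\rho/(1-\rho)$.*

In this network each direct link is slightly more than half as good as the previous one, except for the last, which has $r_n=\lambda/2$. A packet alone at node $k$ prices its direct link at $2/r_k$. The empty node $k+1$ advertises at most $1/r_{k+1}$, which is less, so the packet moves on. The comparison then repeats at nearly twice the price. Packets are drawn to node $n$ until its draining time is of order $2^n/r_1$. The large queue thus forms at a reasonably good link, and the weak links serve only to attract traffic to it.

### B. A Line with Estimation Errors

The throughput of D-ORCD is robust to link estimation errors, although its delay may suffer, as noted in [7]. The next result shows that small unbiased errors can already do exponential damage.

In a line network, call the estimates *$\eta$-noisy* if the following holds. The perfect links are known exactly. At deterministic slots at most $\tau$ apart, each $\hat r_k$ is redrawn as $(1-\eta)r_k$ or $(1+\eta)r_k$ with equal probability, independently across links and of the past.

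**Theorem 2.** *Let $0<\rho,\eta<1$ and $\tau\ge1$, and suppose that $m=1+\lceil\log_{3/2}(2n/\rho)\rceil<n$. There is a line network with load at most $\rho$, and all link probabilities at least $\rho/(576\tau n^2)$, in which D-ORCD with $\eta$-noisy estimates has*
$$\bar Q\ge\frac{\rho}{12}\Big(\frac{1+\eta}{1-\eta}\Big)^{n-m}.$$

Here most direct links are equally good. An error in one direction moves packets forward, and the opposite error cannot move them back. Since the errors are relative, the resulting imbalances multiply along the line.

### C. Perfect Links

With perfect links, D-ORCD follows a path that minimizes the sum of hop count and backlog. Neither of the preceding mechanisms is available.

**Theorem 3.** *For all sufficiently large $n$ and every $\tau\ge1$, there is an acyclic $n$-node network with perfect links and out-degree at most two, with independent Bernoulli arrivals whose rates are periodic in time, such that:*

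1. *the load is at most $1-1/(\tau n^3)$;*
2. *under a suitable fixed routing, no packet ever waits;*
3. *under D-ORCD, $\bar Q\ge2^{n/15}$.*

The network consists of disjoint paths, and each source chooses between at most two of them. One such choice can only equalize two route costs, which moves about half of a backlog. However, the cost of a route ignores all packets upstream of the point where it enters a path. Successive choices with lower and lower entry points can therefore move almost an entire backlog onto another path, and then add a second backlog to it. The arrival rates, which have an exponentially long period, repeat this addition recursively.

**Remark 1.** All three networks are acyclic, so routing loops and counting to infinity play no part. Every node has at most two outgoing links, so limiting the number of forwarders to any $M\ge2$, as in [7], does not affect the results.

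## IV. Theoretical Guarantees

Suppose that the load is at most $1-\epsilon$, with $0<\epsilon\le1$. Let $p>0$ be a lower bound on the probabilities of all links and, for D-ORCD, on their estimates at all times. Put
$$G=n(\tau+1)+\frac{4n}{\epsilon}\ln\frac{2^{n+4}\,n}{\epsilon^2p}.$$

**Theorem 4.** *In every network and at every time $t$:*

*(a) D-ORCD has $\mathbb E\,Q_\Omega(t)\le4G\,(1+1/p)^n$;*

*(b) backpressure with bias at most $b$ has $\mathbb E\,Q_\Omega(t)\le5n^2(G+b)$.*

For $p=1$, fixed $\tau$ and $\epsilon=1/(\tau n^3)$, part (a) gives $O(n^52^n)$. Together with Theorem 3, this shows that the worst-case mean backlog of D-ORCD in that setting is $2^{\Theta(n)}$.

Table I summarizes the comparison. Its backpressure column follows from part (b), since the largest ETX in each example is $O(n^2)$.

**Table I.** Mean backlog for fixed $\rho$, $\eta$ and $\tau$.

| Network | D-ORCD | DIVBAR, E-DIVBAR | A fixed routing |
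|---|---|---|---|
| Theorem 1 | $\Omega(2^n)$ | $O(n^4)$ | $O(1)$ |
| Theorem 2 | $2^{\Omega(n)}$ | $O(n^4)$ | $O(1)$ |
| Theorem 3 | $2^{\Theta(n)}$ | $O(n^7)$ | at most $n$ |

Part (b) also provides a safeguard. Equation (1) implies $V_i\ge q_i$, so the value $\min\{V_i,q_i+b\}$ has bias at most $b$.

**Corollary 1.** *For any $b\ge0$, the policy with values $\min\{V_i,q_i+b\}$ satisfies $\mathbb E\,Q_\Omega(t)\le5n^2(G+b)$, whatever the link estimates. It uses the same values as D-ORCD in every slot in which $V_i\le q_i+b$ for all $i$.*

## V. Conclusions and Discussions

The exponential factor in the analysis of D-ORCD reflects a real property of the policy. D-ORCD can be exponentially worse than both shortest path and backpressure routing on the same network. This worst-case statement does not conflict with the simulations in [7], and Corollary 1 shows that a small change to the protocol removes the exponential behavior.

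Three questions remain open. First, we do not know the worst case when the arrivals are i.i.d., the estimates are exact and all link probabilities are at least inverse polynomial in $n$. Second, Theorem 3 needs a load that tends to one, and we do not know whether a fixed load suffices with perfect links. Third, all our examples use one-way links, and networks with $p_{ij}=p_{ji}$ may behave better.

## Appendix

### A. Proof of Theorem 4

We first record two consequences of (1). Its right side is at least $\hat p_{ij}(V_i-V_j)$ for every link $(i,j)$. Hence
$$V_i\le V_j+(1+q_i)/\hat p_{ij}. \tag{2}$$
Its left side is positive, so every node has a link to a node of strictly smaller value. Following such links shows that $V\ge0$, and then (1) gives $V_i\ge1+q_i$.

Let $\partial C$ be the set of nodes of $C$ with a link to a node outside $C$, possibly $0$. For nonempty $C\subseteq\Omega$, a minimizer of $V$ over $C$ lies in $\partial C$. Therefore
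$$\min_{i\in C}V_i\ge\min_{i\in\partial C}(1+q_i). \tag{3}$$

Every $Q_C$ changes by at most $n$ per slot, so $|q_C(t)-Q_C(t)|\le n\tau$.

Call a nonempty $C\subseteq\Omega$ *draining* in slot $t$ if every node of $\partial C$ is nonempty and every value in $C$ exceeds every value in $\Omega\setminus C$. No packet is then handed into $C$. A packet leaves $C$ from each $i\in C$ with $S_i(t)\not\subseteq C$.

For each policy we choose a family $\mathcal C$ of sets and numbers $\Delta_1,\dots,\Delta_n$.

- For D-ORCD, $\mathcal C$ consists of the sets $C$ such that every node of $\Omega\setminus C$ has a path to $0$ avoiding $C$. With $K=1+1/p$, let $\Delta_k=4GK^{n-k}/p$.
- For backpressure, we write $G$ in place of $G+b$ for the rest of the proof. The family $\mathcal C$ consists of all subsets, and $\Delta_k=4G(n-k+1)$.

Both families contain $\emptyset$ and $\Omega$. Put $B_k=\Delta_1+\dots+\Delta_k$ and $E(C)=Q_C(t)-B_{|C|}$.

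**Lemma 1.** *If a nonempty $C\in\mathcal C$ is not draining, then $E(C')\ge E(C)+G$ for some $C'\in\mathcal C$.*

*Proof.* Suppose there is no such $C'$, and let $k=|C|$. We show that $C$ is draining.

For D-ORCD, $C\setminus\{i\}\in\mathcal C$ whenever $i\in\partial C$. Comparison with this set gives $Q_i>\Delta_k-G>0$. By (3), all values in $C$ exceed $\Delta_k-2G$. Comparison with $\Omega$ gives
$$Q_{\Omega\setminus C}<G+\sum_{l>k}\Delta_l=G+4G(K^{n-k}-1).$$
For $j\in\Omega\setminus C$, sum (2) along a simple path from $j$ to $0$ avoiding $C$. This yields
$$V_j\le\frac{n+q_{\Omega\setminus C}}{p}<\frac{2G+4G(K^{n-k}-1)}{p}\le\Delta_k-2G.$$

For backpressure, removing a node gives $Q_i>\Delta_k-G>0$ for all $i\in C$. Adding a node gives $Q_j<\Delta_{k+1}+G$ for all $j\in\Omega\setminus C$. Since $G\ge n\tau+b$, the values in $C$ exceed $\Delta_k-2G$, and the other values are below $\Delta_{k+1}+2G=\Delta_k-2G$. ∎

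Set $\alpha=\epsilon/(4n)$ and $\delta=\epsilon^2p/(8n)$, and define
$$\Psi(t)=\sum_{C\in\mathcal C}e^{\alpha E(C)}.$$
Let $Z_C=Q_C(t+1)-Q_C(t)$. All expectations in the next two paragraphs are conditional on $\mathcal F_t$.

If $C$ is draining, then $\mathbb EZ_C\le-\epsilon c(C)$ and $\mathbb EZ_C^2\le n\,\mathbb E|Z_C|\le2n\,c(C)$. Also $c(C)\ge p$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb Ee^{\alpha Z_C}\le1-\alpha\epsilon c(C)/2\le1-\delta.$$

For any other nonempty $C\in\mathcal C$, we have $e^{\alpha Z_C}\le e^{1/4}\le2-\delta$. Lemma 1 and the choice of $G$ give
$$e^{\alpha E(C)}\le e^{-\alpha G}\Psi(t)\le2^{-n-1}\delta\,\Psi(t).$$
The empty set always contributes $1$. Summing over at most $2^n$ sets,
$$\mathbb E\,\Psi(t+1)\le(1-\delta/2)\Psi(t)+\delta.$$

Since $\Psi(0)\le2^n$, induction shows that the unconditional mean of $\Psi(t)$ is at most $2^n$. Jensen's inequality for the term $C=\Omega$ yields
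$$\mathbb E\,Q_\Omega(t)\le B_n+\alpha^{-1}n\ln2\le B_n+G.$$
Finally, $B_n=4G(K^n-1)$ for D-ORCD and $B_n=2Gn(n+1)$ for backpressure. Both claims follow. ∎

### B. Proofs of Theorems 1 and 2

Both theorems follow from one lemma. The case $\eta=0$ means exact estimates.

**Lemma 2.** *Consider a line network with $\eta$-noisy estimates, $0\le\eta<1$, and put $\theta=(1+\eta)/(1-\eta)$. Let $1\le m<n$ and $R=\sum_{k\le m}r_k$. Suppose that*
$$r_{k+1}>\frac{r_k}2\ \ (k<n),\qquad\sum_{k>m}r_k\le\frac\lambda2,\qquad R\le\frac1{64\tau n}.$$
*Then D-ORCD has*
$$\bar Q\ge\frac{\lambda}{4R}\,\theta^{n-m}\,\frac{r_n}{r_m}.$$

*Proof.* On the line, (1) reads
$$1+q_k=\hat r_kV_k+(1-\hat r_k)(V_k-V_{k+1})^+,$$
with the last term absent for $k=n$. Put $U_k=(1+q_k)/\hat r_k$. Then $V_k\le U_k$, with equality if $V_k\le V_{k+1}$. Consequently $U_k>U_{k+1}$ implies $V_k>V_{k+1}$. In that case node $k$, if nonempty, is certain to pass on a packet, either to $0$ or to $k+1$.

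Call a state $Q$ *settled* if
$$\frac{1+Q_{k+1}}{r_{k+1}}\ge\theta\,\frac{1+Q_k}{r_k}\qquad\text{for all }k<n\text{ with }Q_k\ge1. \tag{4}$$

*Step 1: unsettled states are rare.* By an *event* we mean an arrival, a hop or a delivery. Each packet causes at most $n+1$ events.

Suppose that $Q(t)$ violates (4) at $k$. Let $s$ be the first slot with $s\ge t+\tau$ at which the estimates are redrawn, so that $s<t+2\tau$. Given $Q(t)$, with probability at least $1/4$ the new estimates satisfy
$$\hat r_k=(1-\eta)r_k,\qquad\hat r_{k+1}=(1+\eta)r_{k+1}.$$
Assume that they do. If no event occurs in slots $t,\dots,s-1$, then $q(s)=Q(s)=Q(t)$. Hence $U_k>U_{k+1}$ in slot $s$, and an event occurs in that slot.

It follows that $\Pr(Q(t)\text{ is unsettled})$ is at most four times the expected number of events in slots $t,\dots,t+2\tau-1$. Averaging over $t$,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr(Q(t)\text{ is unsettled})\le8\tau(n+1)\lambda\le\frac{\lambda}{4R}. \tag{5}$$

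*Step 2: the first $m$ nodes are often occupied.* Counting arrivals and deliveries gives
$$\mathbb E\,Q_\Omega(T)=\lambda T-\sum_{t<T}\sum_kr_k\Pr(Q_k(t)\ge1).$$
The left side is bounded, by Theorem 4(a). The nodes $k>m$ deliver at total rate at most $\lambda/2$. Therefore
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\Pr\big(Q_1(t)+\dots+Q_m(t)\ge1\big)\ge\frac{\lambda}{2R}. \tag{6}$$

*Step 3: the last queue is then large.* In a settled state, $Q_k\ge1$ implies $1+Q_{k+1}\ge2r_{k+1}/r_k>1$, and hence $Q_{k+1}\ge1$. So if one of the first $m$ nodes is nonempty, all of the nodes $m,\dots,n$ are nonempty. Iterating (4) gives
$$2Q_n\ge1+Q_n\ge2\,\theta^{n-m}\,r_n/r_m.$$
By (5) and (6), such states have lower time-average probability at least $\lambda/(4R)$. ∎

For both theorems take $r_1=1/(192\tau n)$ and $\lambda=\rho r_1$. In both constructions $R\le3r_1$, so the last hypothesis of Lemma 2 holds and $\lambda/(4R)\ge\rho/12$.

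If node $1$ uses only its direct link, it is a single queue with Bernoulli arrivals and services. Its mean backlog is
$$\frac{\lambda(1-\lambda)}{r_1-\lambda}\le\frac{\rho}{1-\rho}.$$

*Proof of Theorem 1.* Put $\gamma=2-1/n$ and $m=n-1$. Take $r_k=r_1\gamma^{1-k}$ for $k<n$, and $r_n=\lambda/2$. Bernoulli's inequality gives $\gamma^{n-2}\ge2^{n-3}$, so
$$\frac{r_n}{r_{n-1}}=\frac{\rho\,\gamma^{n-2}}2\ge\frac{\rho\,2^n}{16}>\frac12.$$
Lemma 2 with $\eta=0$ now gives the bound for D-ORCD. All link probabilities are at least $2^{-n}r_1$. Since $r_k<r_1$ for every $k>1$, we have $\mathrm{ETX}_1<\mathrm{ETX}_2$, and ExOR uses only the direct link of node $1$. ∎

*Proof of Theorem 2.* Take $r_k=r_1(2/3)^{k-1}$ for $k\le m$, and $r_k=r_m$ for $k>m$. The choice of $m$ gives
$$\frac{\lambda}{3n}\le r_m\le\frac{\lambda}{2n}.$$
The first inequality is the stated bound on the link probabilities. The second gives $\sum_{k>m}r_k\le\lambda/2$. Lemma 2 applies with $r_n/r_m=1$. ∎

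### C. Proof of Theorem 3

Let $\epsilon=1/(\tau n^3)$. For an integer $J\ge16$, to be chosen at the end, put
$$a=\lceil2\log_2J\rceil+6,\qquad L=2a,\qquad u=24a^2.$$

#### 1) Registers and feeders

A *register* is a directed path of $L$ nodes whose last node links to $0$. Its first node is its *top*, and "below" means closer to $0$.

Packets arrive only at *feeders*, which are nodes without incoming links. A register $X$ has two kinds of feeder. Its *entry* has a single link, to the top of $X$. Each of its *valves* has one link to the top of $X$ and one to a *target* node in another register. A packet sent to a target is called a *side packet*.

With perfect links, (1) becomes $V_i=1+q_i+\min_jV_j$, where the minimum is over the out-neighbors of $i$. Thus every nonempty node forwards a packet in every slot. The value of a register node is the sum of $1+q_i$ over that node and the nodes below it.

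The traffic follows a deterministic schedule, which starts in slot $1$. In each slot, each register either has exactly one *active* feeder or is *idle*. An active feeder has received a packet in the preceding slot with probability $1-\epsilon$, independently of all other arrivals, and it forwards that packet now. Unless stated otherwise, the active feeder of a register is its entry.

Let $w_i=(Q_i-1)^+$ be the number of waiting packets at node $i$.

**Lemma 3.** *(i) In one slot, $w_i$ at a register node increases by at most the number of side packets that the node receives.*

*(ii) Suppose that a register $X$ receives no side packet in slots $t_0,\dots,t-1$, and that its top receives nothing in $d$ of these slots. Then*
$$w_X(t)\le\big(w_X(t_0)+L-d\big)^+.$$

*Proof.* Apart from side packets, a register node receives at most one packet per slot. Its next backlog is $w_i$ plus what it receives. This proves (i).

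For (ii), assume $w_X(t)>0$, and let $i$ be the lowest node with $w_i(t)>0$. By (i), it was nonempty throughout the interval, so it forwarded a packet in every slot. The number of packets at $i$ and above therefore fell by $d$. That number was initially at most $w_X(t_0)+L$, and it is finally at least $w_X(t)$. ∎

#### 2) Moving a backlog

Suppose that $X$ has $a$ valves with targets $z_1,\dots,z_a$ in a register $Z$, listed from top to bottom. For an integer $x\ge0$, the operation $\mathrm{Pour}(X,Z,x)$ is the following schedule.

- For $i=1,\dots,a$: keep the entry of $X$ active for $\tau$ slots, and then make the $i$th valve active for $\ell_i=\lceil x2^{-i}\rceil+L$ slots.
- Leave $X$ idle for $\lceil x2^{-a}\rceil+3L$ slots.

Only one operation will be in progress at any time.

**Lemma 4.** *Suppose that initially $w_X\le x$, and that $w$ vanishes at $z_1$ and at all nodes below it. Then, for every realization of the arrivals, the following hold.*

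1. *The operation ends with $w_X=0$.*
2. *It increases $w_Z$ by at most $x+3a^2$, and it increases $w$ only at $z_1,\dots,z_a$.*
3. *It lasts at most $2x+u\tau$ slots, of which at most $x2^{-a}+7a$ are idle.*

*Proof.* Put $x_i=x2^{-i}+2L$. We show by induction that $w_X\le x_i$ after step $i$. The case $i=0$ is given. Note that $x_i=x_{i-1}/2+L$ and $\ell_i\ge x_{i-1}/2$.

Consider step $i$. Let $d(s)$ count the slots of this step before $s$ in which the top of $X$ receives nothing. Lemma 3(ii) gives
$$w_X(s)\le\big(x_{i-1}+L-d(s)\big)^+. \tag{7}$$
If the valve never sends a packet to $X$, then $d\ge\ell_i$ at the end of the step, and (7) proves the claim.

Otherwise, in some slot in which the valve is active, the value of the top of $X$ is at most the value of $z_i$. Both values are affine in $q$. The same inequality therefore holds with $q$ replaced by $Q(s)$ for one of the last $\tau$ times $s$. This $s$ lies within step $i$, because the step begins with a wait of $\tau$ slots.

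At the start of the step, $w$ vanished at $z_i$ and below, by Lemma 3(i). At most $d(s)$ side packets have reached $z_i$ since then. As $1+w_k\le1+Q_k\le2+w_k$ at every node, we obtain
$$L+w_X(s)\le2L+d(s). \tag{8}$$
If $w_X(s)>0$, adding (7) and (8) gives $w_X(s)\le x_{i-1}/2+L=x_i$. By Lemma 3(i), $w_X$ does not increase afterward. This completes the induction.

The idle period lasts at least $x_a+L$ slots, so it ends with $w_X=0$ by Lemma 3(ii). The number of side packets is at most
$$\sum_i\ell_i\le x+a(L+1)\le x+3a^2,$$
which proves the second assertion. The idle period has at most $x2^{-a}+7a$ slots. The total duration is thus at most $a\tau+2x+3a^2+7a\le2x+u\tau$. ∎

#### 3) The network

There are $2J+1$ registers, $P_0,\dots,P_J$ and $W_1,\dots,W_J$. For each $k=1,\dots,J$ there are three groups of $a$ valves:

- valves of $P_k$, targeting the upper $a$ nodes of $W_k$;
- valves of $P_{k-1}$, targeting the lower $a$ nodes of $W_k$;
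- valves of $W_k$, targeting the upper $a$ nodes of $P_k$.

There is also one *base valve*. It links to the bottom node of $P_0$ and to the top of a separate path of $u+2$ nodes leading to $0$. It is inactive unless stated otherwise, and when active it receives packets like any other feeder. The network is acyclic and has out-degree at most two.

Consider the fixed routing that sends every feeder's packets through the whole of its own register, and the base valve's packets through the separate path. Under it, each node receives at most one packet per slot, so no packet waits.

The fixed routes of the feeders active in any one slot are disjoint apart from $0$. If such a route starts in a set $C$, its last node in $C$ contributes $1$ to $c(C)$. Hence the load is at most $1-\epsilon$. This proves the first two assertions of the theorem.

#### 4) The schedule

Put $h_k=2uJ^k-u$. We define schedules $\mathrm{Build}(k)$ with the following property. If $w$ initially vanishes on all registers of index at most $k$, then at the end $w_{P_k}\le h_k$ and $w$ vanishes on the others of these registers. Registers of higher index receive no side packets.

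$\mathrm{Build}(0)$ waits $\tau$ slots and then activates the base valve for $u$ slots. In each active slot, the bottom node of $P_0$ has value at most $2+(u-1)$. The top of the separate path has value at least $u+2$. Therefore every packet of the base valve enters $P_0$, and the operation ends with $w_{P_0}\le u=h_0$.

For $k\ge1$, $\mathrm{Build}(k)$ has $J$ rounds. In round $i$, put $y=(i-1)(h_{k-1}+9a^2)$ and perform:

1. $\mathrm{Build}(k-1)$;
2. $\mathrm{Pour}(P_k,W_k,y)$;
3. $\mathrm{Pour}(P_{k-1},W_k,h_{k-1})$;
4. $\mathrm{Pour}(W_k,P_k,\,y+h_{k-1}+6a^2)$.

Suppose that the round starts with $w_{P_k}\le y$, and with $w=0$ on the other registers of index at most $k$. Operation 2 clears $w_{P_k}$ and leaves $w=0$ on the lower half of $W_k$. Thus Lemma 4 applies to each of the three pours in turn. The round ends with $w_{P_k}\le y+h_{k-1}+9a^2$, and with $w=0$ on the other registers of index at most $k$.

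Since $J(h_{k-1}+9a^2)\le h_k$, the required property follows by induction. Moreover, every pour at level $k$ has parameter at most $2uJ^k$.

Let $H=uJ^J$. The schedule $\mathrm{Build}(J)$ contains $J^J$ calls of $\mathrm{Build}(0)$, so the base valve is active for exactly $H$ slots. It contains $3J^{J-k+1}$ pours at level $k$. By Lemma 4, the number of slots in which a register is idle is at most
$$\sum_{k=1}^J3J^{J-k+1}\big(2uJ^k2^{-a}+7a\big)\le H\Big(6J^22^{-a}+\frac{42a}{u}\Big)\le\frac H4,$$
where we used $2^a\ge64J^2$ and $a\ge14$. At most one register is idle at a time.

Each pour at level $k$ lasts at most $5\tau uJ^k$ slots. The duration of $\mathrm{Build}(J)$ is therefore at most
$$15\tau J^2H+J^J(\tau+u)\le17\tau J^2H=:T^*.$$

One period of the traffic has three phases:

1. $\mathrm{Build}(J)$;
2. a *holding phase* of $T^*$ slots, with all entries active;
3. $2H+L$ slots in which $P_J$ is idle.

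By Lemma 3(ii), the period ends with $w=0$ on all registers, so it can be repeated. Its length is at most $3T^*$.

#### 5) The backlog

Let $N(t)$ be the number of packets in the $2J+1$ registers. At most $2J+1$ packets leave them in a slot. Each active feeder, including the base valve, adds a packet to one of them with probability $1-\epsilon$.

Sum these contributions from the start of a period to any time $t$ in its holding phase. At most $2T^*$ slots have elapsed, so
$$\mathbb EN(t)\ge(1-\epsilon)H-\frac H4-2T^*\epsilon(2J+1)\ge H\Big(\frac34-\epsilon-102\,\frac{J^3}{n^3}\Big). \tag{9}$$

The network has $J(7a+2)+O(a^2)=(14+o(1))J\log_2J$ nodes. Choose the largest $J$ for which this number is at most $n$, and add unused nodes linked to $0$ to reach exactly $n$. Then $n=(14+o(1))J\log_2J$.

For large $n$, the right side of (9) is at least $H/2$. The holding phase occupies at least a third of every period. Hence, for all sufficiently large $n$,
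$$\bar Q\ge H/6\ge J^J\ge2^{n/15}.\qquad∎$$
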